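\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,mathtools}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\rank}{rank}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE Necessary and Sufficient Conditions for Exact Solutions\\ to the Linear Bellman Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ohlin, Pates and Arcak showed that, under a separability and total ordering assumption, an optimal control problem on a proper cone has an input that is optimal for all initial states exactly when a finite-dimensional Bellman equation is solvable. This paper replaces their assumption by a least element condition. For closed problem data, the condition is necessary and sufficient for such an input to exist for every strictly positive state cost and every discount factor under which the system is stabilizable. For compact input sets, the two conditions give the same Bellman operators if and only if the cone is simplicial. We then remove the ordering condition altogether for undiscounted deterministic linear systems with closed data and homogeneous polynomial cost of even degree. If an optimal input exists for all state costs in an open order interval, then the Bellman equation holds over the inputs that are optimal there. The optimal closed-loop matrix is then constant up to sign, has rank at most one or, for quadratic cost only, comes from a Riccati equation.
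\end{abstract}

\section{Introduction}

\noindent
When can one feedback law be the best choice for every initial state? This happens in the Linear-Quadratic Regulator (LQR), in Stochastic Shortest Path (SSP) and in Linearly solvable Markov Decision Processes (LDP). It usually fails once the gain is constrained, as in static output feedback \cite{levine}. Ohlin, Pates and Arcak \cite{opa} treat the three favorable cases as problems on a proper cone. Their Theorem~1 states that such a law exists if and only if a Bellman equation on the dual cone has a solution, provided that the problem splits into finitely many totally ordered parts. The purpose of this paper is to determine what is actually required for this conclusion.

The closest results all start from the hypothesis that one step of dynamic programming preserves linear or affine functions. Pates and Rantzer \cite{pates} use it for linear dynamics on general cones, and characterize it by a minimum element in the dual cone. Li and Bertsekas \cite{li} use it for semilinear dynamics on the orthant, and Al~Ahdab and Leth \cite{alahdab} for risk-sensitive problems on general cones. The last two works also allow disturbances and semidefinite costs, which are not considered here. The sufficiency half of our Theorem~\ref{th:main} is the value iteration argument of these papers, adapted to the setting of \cite{opa}. What is new is the opposite direction: we deduce the structure of the Bellman equation from the mere existence of optimal constant inputs.

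Our classification for linear systems is related to the Liouville theorem for Jordan algebras \cite{bertram} and to the description of local order isomorphisms of Hermitian matrices \cite{mori}. Those results concern locally invertible maps that preserve the order in both directions. Here the closed loop may be singular, and no Bellman operator is given in advance. We borrow the prolongation calculation from that tradition \cite{kobayashi}, and the role of rank-one directions from the theory of differential inclusions \cite{sverak}.

The contributions are as follows:
\begin{itemize}
\item A condition that is necessary and sufficient for optimal inputs to exist for all state costs and discount factors that admit a stabilizing input. It requires closed data, but neither compactness nor separability (Theorem~\ref{th:main}).
\item A proof that the assumption of \cite{opa} is strictly more restrictive on every non-simplicial cone (Theorem~\ref{th:simp}). It also excludes LQR whenever $\rank A\ge2$ and $B\ne0$.
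\item For deterministic linear systems with cost of even degree, a proof that the Bellman equation over the optimal inputs follows with no ordering assumption, once optimal inputs exist for an open order interval of state costs. These inputs are classified (Theorem~\ref{th:lin}).
\end{itemize}
The last result addresses the extension to higher moments proposed in the conclusions of \cite{opa}: for deterministic linear dynamics and even degree above two, only degenerate cases exist.

Section~II states the problem and Section~III contains Theorems~\ref{th:main} and~\ref{th:simp}. Examples follow in Section~IV. Section~V treats linear systems, and Section~VI concludes.

\subsection{Notation}
\noindent
Let $\Hc$ be a real Hilbert space of finite dimension $N$. A cone $\X\subset\Hc$ is \textit{proper} if it is closed, convex, pointed and solid, and \textit{simplicial} if it is linearly isomorphic to $\R^N_+$. Its dual is $\X^*$. We write $\lambda\succeq\mu$ if $\lambda-\mu\in\X^*$ and $\lambda\succ\mu$ if $\lambda-\mu\in\interior\X^*$. Throughout, $\min$ denotes a \textit{least} element, that is, an element of the set lying below all the others. For a linear functional $\phi$, the operator $v\otimes\phi$ maps $p$ to $\phi(p)v$. The spectral radius is $\rho$, and $\partial_p$ is the derivative in direction $p$.

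\section{Problem setup}
\noindent
Let $\X$ be a proper cone and $\Pc$ a nonempty set of inputs. Each $P\in\Pc$ has a linear operator $\A_P$ with $\A_P\X\subseteq\X$ and a cost $h(P)\in\X^*$. The only standing requirement is that the set of \textit{data} $\{(h(P),\A_P):P\in\Pc\}$ is closed. For a state cost $s\succ0$ and a discount factor $\gamma\in(0,1]$, consider
\begin{equation}\label{eq:prob}
\begin{aligned}
\underset{P\in\Pc}{\text{Minimize}}&\quad\sum_{t=0}^\infty\gamma^t\langle s+h(P),x(t)\rangle\\
\text{subject to}&\quad x(t+1)=\A_Px(t),\quad x(0)=x_0\in\X.
\end{aligned}
\end{equation}
We call the problem \textit{compact} if $\Pc$ is compact and the data are continuous in $P$. The setting of \cite{opa} is the compact case with $\gamma=1$, since a continuous cost with values in $\interior\X^*$ can then be written as $s+h(P)$.

Put $T_P\lambda=h(P)+\A_P^*\lambda$, and call $P$ \textit{stabilizing} if $\rho(\gamma\A_P)<1$. As $s\succ0$, this is equivalent to $P$ having finite cost for all $x_0$. The cost is then $\langle\lambda_P,x_0\rangle$, where
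\begin{equation}\label{eq:lamP}
\lambda_P=\sum_{t=0}^\infty(\gamma\A_P^*)^t\big(s+h(P)\big)
\end{equation}
is the unique solution of $\lambda=s+T_P(\gamma\lambda)$. Conversely, a solution of this equation in $\X^*$ bounds the partial sums of \eqref{eq:lamP}, so that $P$ is stabilizing. We call $P$ \textit{optimal} if it is stabilizing and solves \eqref{eq:prob} for every $x_0\in\X$.

\begin{assumption}\label{as:1}
For every $\lambda\succ0$, the least element $T\lambda=\min_{P\in\Pc}T_P\lambda$ exists.
\end{assumption}

We refer to $T$ as the Bellman operator.

\begin{remark}
Call a problem \textit{separable} if $\Pc=\Pc_1\times\dots\times\Pc_k$ and $T_P=\sum_iT^i_{P_i}$ with affine maps $T^i_{P_i}$, where each set $\{T^i_{P_i}\lambda:P_i\in\Pc_i\}$ is totally ordered for $\lambda\succeq0$ and has a least element $T^i\lambda$ for $\lambda\succ0$. This is Assumption~1 of \cite{opa}, where the least elements come from compactness. It implies Assumption~\ref{as:1} above, with $T=\sum_iT^i$.
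\end{remark}

\begin{remark}\label{rem:bounded}
If $T_{P_k}\lambda_k$ is bounded and $\lambda_k\to\lambda\succ0$, then the data of $P_k$ are bounded. Indeed, $h(P_k)$ and $\A_{P_k}^*\lambda_k$ lie in $\X^*$ and are therefore bounded separately, and the norm of a positive operator is controlled by its value at an interior point. By closedness, a subsequence of the data converges to the data of some input.
\end{remark}

\subsection{Linear systems with polynomial cost}\label{sec:poly}
\noindent
Let $y(t+1)=M_Py(t)$ with $y\in\R^n$. A typical case is $M_K=A+BK$, with the gain $K$ constrained to a closed set. Fix an even $d\ge2$ and let $\Hc$ be the space of forms of degree $d$ on $\R^n$. Let $\X$ be the convex cone generated by the point evaluations, so that $x$ collects moments of order $d$ of the state. Then $\X^*$ consists of the nonnegative forms, its interior consists of the positive definite ones, and
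\[
\A_P^*=S_{M_P},\qquad\text{where }(S_Mp)(y)=p(My).
\]
The map $M\mapsto S_M$ is proper and identifies only $M$ and $-M$. The powers $\ell_w^d$, where $\ell_w(y)=w^\top y$, span $\Hc$. For $d=2$ we identify forms with symmetric matrices, so that $S_Mp=M^\top pM$.

\section{Main Result}
\noindent
The following theorem contains Theorem~1 of \cite{opa} and adds a converse.

\begin{theorem}\label{th:main}
Assumption~\ref{as:1} holds if and only if \eqref{eq:prob} has an optimal input for every $s\succ0$ and every $\gamma\in(0,1]$ for which a stabilizing input exists. In that case, the following are equivalent for each $s\succ0$ and $\gamma\in(0,1]$:
\begin{itemize}
\item[($i$)] Problem \eqref{eq:prob} has an optimal input.
\item[($ii$)] There exists $\lambda\succ0$ with
\begin{equation}\label{eq:bell}
\lambda=s+\min_{P\in\Pc}\big(h(P)+\gamma\A_P^*\lambda\big).
\end{equation}
\item[($iii$)] Some sequence of inputs $P(0),P(1),\dots$ has finite cost from some $x_0\in\interior\X$.
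\end{itemize}
When these hold, the solution of \eqref{eq:bell} is unique and the optimal value is $\langle\lambda,x_0\rangle$, also among sequences of inputs. The optimal inputs are exactly the minimizers in \eqref{eq:bell}.
\end{theorem}

\begin{proof}
First let Assumption~\ref{as:1} hold. Then $T$ is monotone, and $T(\theta\lambda)\succeq\theta T\lambda$ for $\theta\in(0,1]$. Clearly ($i$) implies ($iii$).

($iii$)$\implies$($ii$): Put $\lambda_0=s$ and $\lambda_{k+1}=s+T(\gamma\lambda_k)$. This sequence increases. By induction, $\langle\lambda_k,x_0\rangle$ is at most the cost of the first $k+1$ steps of any sequence of inputs. Taking the interior $x_0$ of ($iii$) shows that $\lambda_k$ is bounded, so it converges to some $\lambda\succeq s$. For $0<\theta<1$ we eventually have $\lambda_k\succeq\theta\lambda$, and hence
\[
\theta T(\gamma\lambda)\preceq T(\gamma\lambda_k)\preceq T(\gamma\lambda).
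\]
Letting $k\to\infty$ and $\theta\to1$ gives \eqref{eq:bell}.

($ii$)$\implies$($i$): For any sequence of inputs, \eqref{eq:bell} yields
\[
\langle\lambda,x_0\rangle\le\sum_{t<k}\gamma^t\langle s+h(P(t)),x(t)\rangle+\gamma^k\langle\lambda,x(k)\rangle .
\]
Finite cost forces $\gamma^kx(k)\to0$, so every cost is at least $\langle\lambda,x_0\rangle$. A minimizer $P$ in \eqref{eq:bell} is stabilizing with $\lambda_P=\lambda$, so it attains this bound. Thus $\lambda$ is determined by the optimal value. Any optimal $P$ has $\lambda_P=\lambda$ and is therefore a minimizer.

Since a stabilizing input gives ($iii$), this also proves that Assumption~\ref{as:1} is sufficient in the first claim.

For necessity, fix $\lambda\succ0$ and take $s=\lambda/\gamma$. Each fixed $P$ is stabilizing for small $\gamma$, and \eqref{eq:lamP} gives
\[
\lambda_P=\lambda/\gamma+T_P\lambda+O(\gamma).
\]
Let $P_\gamma$ be optimal. Discarding terms of \eqref{eq:lamP} shows that $\lambda_{P_\gamma}\succeq\lambda/\gamma+T_{P_\gamma}\lambda$. Therefore, for each fixed $P$,
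\[
0\preceq T_{P_\gamma}\lambda\preceq T_P\lambda+O(\gamma).
\]
By Remark~\ref{rem:bounded}, the data of $P_\gamma$ converge along a sequence $\gamma\to0$ to those of some $\overline P$. Then $T_{\overline P}\lambda\preceq T_P\lambda$ for all $P\in\Pc$.
\end{proof}

One could hope that every problem covered by Theorem~\ref{th:main} becomes separable after a change of parameterization. The next result shows that this is special to the orthant.

\begin{theorem}\label{th:simp}
The cone $\X$ is simplicial if and only if every compact problem on $\X$ that satisfies Assumption~\ref{as:1} has the same Bellman operator as some separable problem.
\end{theorem}

The proof rests on a restriction that separability places on the curvature of $T$.

\begin{lemma}\label{lem:sep}
For a separable problem and almost every $\lambda\succ0$, the operator $T$ has a second-order expansion at $\lambda$ with
\begin{equation}\label{eq:sep}
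-D^2T(\lambda)[u,u]=\sum_{i=1}^kq_i(u)v_i,
\end{equation}
where $v_i\in\X^*$ and each $q_i$ is a positive semidefinite quadratic form.
\end{lemma}

\begin{proof}
Fix $i$, and let $\mathcal F$ be the set of maps $T^i_{P_i}$ that are least at some $\lambda\succ0$. The difference of two members of $\mathcal F$ maps $\X^*$ into $\X^*\cup-\X^*$. It is $\preceq0$ at one interior point and $\succeq0$ at another, so it vanishes somewhere on the segment between them. The range of its linear part is therefore a subspace contained in $\X^*\cup-\X^*$, and has dimension at most one. Hence the difference equals $\ell(\cdot)v$, with $\ell$ scalar affine and $v\in\X^*$.

Fix $a_0\in\mathcal F$ and write $a-a_0=\ell_a(\cdot)v_a$ for $a\in\mathcal F$. The pairwise differences have the same form. Thus any two nonzero members have proportional $\ell_a$ or proportional $v_a$. It follows that all of them can be written with one $v$, or all with one $\ell$ and vectors $v_a\in\Hc$.

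In the first case $T^i=a_0+f(\cdot)v$ with $f$ concave, and $f$ is twice differentiable almost everywhere by Alexandrov's theorem. In the second case $T^i$ uses the least $v_a$ where $\ell>0$ and the greatest where $\ell<0$, so it is locally affine off a hyperplane. Summing over $i$ gives \eqref{eq:sep}.
\end{proof}

\noindent\textit{Proof of Theorem~\ref{th:simp}:}
If $\X=\R^N_+$, take $\Pc_i=\Pc$ for $i=1,\dots,N$, and let $T^i_{P_i}\lambda$ be the projection of $T_{P_i}\lambda$ on the $i$th axis. This problem is separable and has Bellman operator $T$.

Now let $\X$ be non-simplicial, so that $N\ge3$. By \cite[Thm.~A]{aubrun}, the minimal and maximal tensor products of two proper cones agree only if one of the cones is simplicial. Apply this to $\X^*$ and the cone of positive semidefinite $2\times2$ matrices. We obtain a symmetric bilinear map $\Theta:\R^2\times\R^2\to\Hc$ such that $\Theta(z,z)\in\X^*$ for all $z$, while $z\mapsto\Theta(z,z)$ is not a finite sum as in \eqref{eq:sep}.

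Choose $e\succ0$, a functional $\tau=\langle\cdot,\bar x\rangle$ with $\bar x\in\interior\X$, and a linear map $\pi:\Hc\to\R^2$ that maps $\ker\tau$ onto $\R^2$. Let $\Pc\subset\R^2$ be a closed disc containing the bounded set $\{\pi\lambda/\tau(\lambda):\lambda\succ0\}$, and define
\[
T_P\lambda=\nu(1+\tau(\lambda))e-2\Theta(P,\pi\lambda)+\tau(\lambda)\Theta(P,P).
\]
For large $\nu$, the linear part preserves $\X^*$ for all $P\in\Pc$, so this is a compact problem. Completing the square shows that $P=\pi\lambda/\tau(\lambda)$ gives the least element
\[
T\lambda=\nu(1+\tau(\lambda))e-\Theta(\pi\lambda,\pi\lambda)/\tau(\lambda).
\]
For $u\in\ker\tau$ we get $-D^2T(\lambda)[u,u]=2\Theta(\pi u,\pi u)/\tau(\lambda)$. By the choice of $\Theta$, \eqref{eq:sep} fails at every $\lambda\succ0$. \hfill$\blacksquare$

\section{Examples}

\subsection{The Linear-Quadratic Regulator}
\noindent
Take $d=2$, $M_K=A+BK$ and $h(K)=K^\top RK$, with $R\succ0$ and all gains allowed. The data are closed, but not compact. With $H=R+B^\top\lambda B$ and $K_\lambda=-H^{-1}B^\top\lambda A$,
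\[
T_K\lambda=T_{K_\lambda}\lambda+(K-K_\lambda)^\top H(K-K_\lambda).
\]
So Assumption~\ref{as:1} holds, and \eqref{eq:bell} is the algebraic Riccati equation.

Put $G=BH^{-1}B^\top$ and $M=A+BK_\lambda$. Since $M=(I+BR^{-1}B^\top\lambda)^{-1}A$, it has the same rank as $A$. Moreover,
\[
-D^2T(\lambda)[ww^\top,ww^\top]=2(w^\top Gw)\,M^\top ww^\top M .
\]
If $B\neq0$ and $\rank A\ge2$, these matrices generate infinitely many extreme rays of $\X^*$. A sum \eqref{eq:sep} can reach only those extreme rays that contain some $v_i$. Thus no separable problem has this Bellman operator on any open set. In the decomposition of \cite[Sec.~IV-A]{opa}, the summands have least elements but are not totally ordered. Theorem~\ref{th:main} covers this example.

\subsection{Problems on the orthant}
\noindent
The SSP and LDP problems in \cite{opa} are separable, so Theorem~\ref{th:main} applies to them. The following example shows that the discount factor cannot be omitted from the necessity statement. On $\R^2_+$, take two inputs with
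\[
T_1\lambda=\big(\tfrac12\lambda_1,\ \tfrac14+\tfrac34\lambda_1\big),\qquad T_2\lambda=\big(\tfrac12,\ \lambda_1\big).
\]
For $\gamma=1$ both are stabilizing, and their cost vectors differ by $(s_1-\frac12)(1,\frac12)$. So ($i$) holds for every $s\succ0$, and each input is optimal for an open set of $s$. However,
\[
T_1\lambda-T_2\lambda=(\lambda_1-1)\big(\tfrac12,-\tfrac14\big),
\]
so there is no least element unless $\lambda_1=1$. The next section shows that linear systems with polynomial cost do not admit such an example.

\section{Linear Systems with Polynomial Cost}
\noindent
We now work in the setting of Section~\ref{sec:poly} with $\gamma=1$, and do not impose Assumption~\ref{as:1}. Let $W\subseteq\interior\X^*$ be a nonempty open convex set in which any two points have a common lower bound. Examples are $\interior\X^*$ and the order intervals $\{s:s_-\prec s\prec s_+\}$ with $0\preceq s_-\prec s_+$. Every open set of state costs contains such an interval.

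\begin{theorem}\label{th:lin}
Suppose that \eqref{eq:prob} has an optimal input for every $s\in W$. Let $\Lambda(s)$ be the optimal cost vector, and let $\Pc_W$ be the set of inputs that are optimal for some $s\in W$. Then
\begin{equation}\label{eq:bellW}
\Lambda(s)=s+\min_{P\in\Pc_W}T_P\Lambda(s)\qquad\text{for all }s\in W.
\end{equation}
Moreover, at least one of the following holds:
\begin{itemize}
\item[($a$)] All $P\in\Pc_W$ have the same $h(P)$ and, up to sign, the same $M_P$.
\item[($b$)] There are a form $q$ and a vector $c\ne0$ such that every $P\in\Pc_W$ has $M_P=b_Pc^\top$ and $h(P)=q+r_P\ell_c^d$ for some $b_P\in\R^n$ and $r_P\in\R$.
\item[($c$)] $d=2$, and there are matrices $A,B$ and a quadratic form $\omega(y,u)$, not necessarily semidefinite, such that for all $s\in W$ the form $\lambda=\Lambda(s)$ satisfies
\[
\lambda(y)=s(y)+\min_u\big[\omega(y,u)+\lambda(Ay+Bu)\big]
\]
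with a unique minimizer $u=K_sy$. Every input that is optimal for $s$ has $M_P=\pm(A+BK_s)$ and $h(P)(y)=\omega(y,K_sy)$.
\end{itemize}
\end{theorem}

No controllability, invertibility, convexity or smoothness is required of the family of inputs. Write $\Rc_M=(I-S_M)^{-1}$ when $\rho(M)<1$. The first lemma says that $\Lambda$ cannot have a corner between two inputs unless their matrices have rank at most one. For $d=2$ this depends on stability.

\begin{lemma}\label{lem:kink}
Let $\rho(M),\rho(M')<1$ and $\Rc_M-\Rc_{M'}=X\otimes\phi\ne0$, with $X\in\X^*\cup-\X^*$. Then $\rank M\le1$.
\end{lemma}

\begin{proof}
Multiply by $I-S_M$ on the left and by $I-S_{M'}$ on the right. This gives $S_M-S_{M'}=g\otimes\psi$, where $g=(I-S_M)X\ne0$ and $\psi\ne0$. Hence $I-S_{M'}=(I-S_M)(I+X\otimes\psi)$, and
\begin{equation}\label{eq:kappa}
(I-S_{M'})X=\kappa g,\qquad\kappa=\frac{\det(I-S_{M'})}{\det(I-S_M)}>0.
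\end{equation}
Both determinants are positive by stability.

Applying $S_M-S_{M'}$ to $\ell_w^d$ gives the polynomial identity
\[
\prod_{\zeta^d=1}w^\top(M-\zeta M')y=g(y)Z(w),
\]
where $Z(w)=\psi(\ell_w^d)$ is not identically zero. By unique factorization over $\mathbb C$, each factor on the left is a polynomial in $w$ times a polynomial in $y$. So each $M-\zeta M'$ has rank one. If $d\ge3$, the $2\times2$ minors of $M-\zeta M'$ have degree at most two in $\zeta$ and at least three roots. They then vanish at $\zeta=0$, which proves the claim.

Let $d=2$ and suppose $\rank M\ge2$. Then $M=a\alpha^\top+b\beta^\top$ and $M'=a\alpha^\top-b\beta^\top$ with $\alpha,\beta$ independent. Choose coordinates in which $y_1=\alpha^\top y$ and $y_2=\beta^\top y$. The form $g$ is a multiple of $y_1y_2$, and $X=g+S_MX$ depends only on $y_1,y_2$. Regard $X$ as a $2\times2$ matrix, and let $\bar M$ be the leading $2\times2$ block of $M$. The last $n-2$ columns of $M$ vanish, so $|\det\bar M|<1$.

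The matrix $Y=\bar M^\top X\bar M$ represents $S_MX$ and has the same diagonal as $X$. The matrix of $S_{M'}X$ is $Y$ with the off-diagonal entries negated. By \eqref{eq:kappa},
\[
X_{12}+Y_{12}=\kappa(X_{12}-Y_{12})\ne0 .
\]
Therefore $X_{12}^2>Y_{12}^2$, that is, $\det Y>\det X$. But $\det X\ge0$ and $\det Y=(\det\bar M)^2\det X\le\det X$, a contradiction.
\end{proof}

The second lemma is a standard regularity statement. We include the proof for completeness.

\begin{lemma}\label{lem:reg}
Let $\mathcal M$ be a smooth embedded manifold of linear operators on $\Hc$ whose tangent space at $\Rc_0$ contains no operator of rank one. There is $\varepsilon>0$ such that every locally Lipschitz map $\Lambda$ with $D\Lambda\in\mathcal M$ and $|D\Lambda-\Rc_0|<\varepsilon$ almost everywhere is smooth.
\end{lemma}

\begin{proof}
Let $\Pi_\Rc$ be the orthogonal projection on the normal space of $\mathcal M$ at $\Rc$, and put $\Pi=\Pi_{\Rc_0}$. For some $\delta>0$ and all $\Rc$ near $\Rc_0$,
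\begin{equation}\label{eq:LH}
|\Pi_\Rc(a\otimes\xi)|\ge\delta|a||\xi| .
\end{equation}
Fix $r>\max(N,2)$. By \eqref{eq:LH} and the Mikhlin multiplier theorem, $\|Du\|_r\le C\|\Pi Du\|_r$ for compactly supported Lipschitz $u$. Choose $\varepsilon$ so small that $|\Pi(\Rc-\Rc')|\le|\Rc-\Rc'|/(2C)$ for $\Rc,\Rc'\in\mathcal M$ within $\varepsilon$ of $\Rc_0$. For a difference quotient $u$ of $\Lambda$ and a cutoff function $\eta$, we obtain
\[
\|\eta Du\|_r\le\tfrac12\|\eta Du\|_r+(C+1)\|u\otimes D\eta\|_r .
\]
The last term is bounded uniformly in the step length. So $\Lambda\in W^{2,r}_{\rm loc}$, and $D\Lambda$ is H\"older continuous.

Each partial derivative $u$ of $\Lambda$ satisfies $\Pi_{D\Lambda}Du=0$, and hence $\operatorname{div}(\Pi_{D\Lambda}Du)=0$. By \eqref{eq:LH} this system satisfies the Legendre--Hadamard condition. Weak solutions of such systems with $C^{k,\alpha}$ coefficients are $C^{k+1,\alpha}$ in the interior \cite[Ch.~5]{giaquinta}. The coefficients are as regular as $D\Lambda$, so induction on $k$ completes the proof.
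\end{proof}

\noindent\textit{Proof of Theorem~\ref{th:lin}:}
Say that $M$ is optimal at $s$ if $M=\pm M_P$ for an input $P$ that is optimal for $s$. In that case
\begin{equation}\label{eq:super}
\Lambda(s')\preceq\Lambda(s)+\Rc_M(s'-s)\qquad\text{for all }s'\in W.
\end{equation}
Thus $\langle\Lambda,x\rangle$ is concave for each $x\in\X$, and $\Lambda$ is locally Lipschitz. At a point of differentiability $D\Lambda(s)=\Rc_M$, so the optimal data are unique there.

We use two further facts. First, suppose $s_k\to s$ in $W$ and $P_k$ is optimal for $s_k$. Then $\Lambda(s_k)=s_k+T_{P_k}\Lambda(s_k)$. By Remark~\ref{rem:bounded}, a subsequence of the data converges to those of some $P$ with $\Lambda(s)=s+T_P\Lambda(s)$. This $P$ is optimal for $s$. We call this property \textit{closedness}.

Second, for each $p\in\Hc$ there is $M'$ optimal at $s$ such that the one-sided derivative satisfies
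\begin{equation}\label{eq:dir}
\Lambda'(s;p)=\Rc_{M'}p\preceq\Rc_Mp\quad\text{for all $M$ optimal at $s$.}
\end{equation}
Indeed, if $M_t$ is optimal at $s+tp$ with $t>0$, then \eqref{eq:super} places $(\Lambda(s+tp)-\Lambda(s))/t$ between $\Rc_{M_t}p$ and $\Rc_Mp$. Take for $M'$ a limit point of $M_t$ as $t\to0$.

Let $U$ be the set of points of $W$ at which $\Lambda$ is differentiable and the optimal matrix has rank at least two.

\smallskip
\textit{Step 1: differentiability.}
Fix $\bar x\in\interior\X$, and let $\Sigma$ be the set of points where the superdifferential of $f=\langle\Lambda,\bar x\rangle$ has dimension at least two. For a concave function this set is countably $(N-2)$-rectifiable \cite{alberti}, so its $(N-1)$-dimensional Hausdorff measure is zero. We claim that if $s\notin\Sigma$ and some $M$ of rank at least two is optimal at $s$, then $s\in U$.

Each $M'$ optimal at $s$ gives a supergradient $\Rc_{M'}^*\bar x$ of $f$, and these lie on a line. So there is $\phi\neq0$ such that, for $p\in\ker\phi$, the number $\langle\Rc_{M'}p,\bar x\rangle$ does not depend on $M'$. By \eqref{eq:dir} and $\bar x\in\interior\X$, neither does $\Rc_{M'}p$. Now take $p\notin\ker\phi$ and $M'$ as in \eqref{eq:dir}. Then $\Rc_M-\Rc_{M'}=X\otimes\phi$ with $\phi(p)X\succeq0$, and Lemma~\ref{lem:kink} gives $X=0$. Hence $\Lambda'(s;p)=\Rc_Mp$ for all $p$. As $\Lambda$ is locally Lipschitz, it is differentiable at $s$.

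\smallskip
\textit{Step 2: the local form on $U$.}
Let $s_0\in U$, with optimal matrix $M_0$, and put $\lambda_0=\Lambda(s_0)$. The derivative of $M\mapsto S_M$ at $M_0$ in a direction $V\neq0$ maps $\ell_w^d$ to
\[
d\,(w^\top M_0y)^{d-1}\,w^\top Vy .
\]
This polynomial is nonzero. Since $\rank M_0\ge2$, unique factorization shows that it is not of the form $g(y)Z(w)$. So the derivative has rank at least two. The same holds for $M\mapsto\Rc_M$, whose derivative differs by invertible factors. This map therefore embeds a neighborhood of $M_0$ as a manifold satisfying the hypothesis of Lemma~\ref{lem:reg}.

By closedness, the matrices optimal near $s_0$ are close to $\pm M_0$. Lemma~\ref{lem:reg} shows that $\Lambda$ is smooth near $s_0$, and it is a local diffeomorphism. Near $\lambda_0$, define $F(\lambda)=\lambda-\Lambda^{-1}(\lambda)$. Then $DF=S_M$, where $M=M(\lambda)$ is smooth, has rank at least two, and $M(\lambda_0)=M_0$.

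For $p=\ell_w^d$ and $p'=\ell_{w'}^d$, symmetry of $D^2F$ gives
\begin{equation}\label{eq:sym}
(w^\top My)^{d-1}w^\top(\partial_{p'}M)y=(w'^\top My)^{d-1}w'^\top(\partial_pM)y .
\end{equation}
Let $M^\top w\ne0$. For a dense set of $w'$, the vector $M^\top w'$ is independent of $M^\top w$. For those $w'$, the polynomial $(w^\top My)^{d-1}$ divides the linear form $w'^\top(\partial_pM)y$. If $d\ge3$, this forces $\partial_pM=0$. Such $p$ span $\Hc$, so $M=M_0$ near $\lambda_0$.

If $d=2$, it forces $\partial_pM=-g(w)w^\top M$ for some vector $g(w)$. Substitution in \eqref{eq:sym} gives $w^\top g(w')=w'^\top g(w)$ for all $w,w'\notin\ker M^\top$. Letting $w'$ run through a basis shows that $g(w)=Gw$ with $G$ symmetric. By linearity,
\begin{equation}\label{eq:dM}
\partial_pM=-GpM\qquad\text{for all }p\in\Hc .
\end{equation}
This relation determines $G$ uniquely, and $G$ is smooth in $\lambda$.

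Put $E_p=\partial_pG+GpG$. Equality of the mixed derivatives of $M$ reads $E_pp'M=E_{p'}pM$. For $p=ww^\top$, choose $z\neq0$ in the range of $M$ with $w^\top z=0$. Then $E_pp'z=0$ for all $p'$, so $E_p=0$. Hence $\partial_pG=-GpG$ for all $p$. Write $\Delta=\lambda-\lambda_0$ and $G_0=G(\lambda_0)$. Integration along rays from $\lambda_0$ gives $G=(I+G_0\Delta)^{-1}G_0$ and
\begin{equation}\label{eq:ric}
(I+G_0\Delta)M=M_0,\qquad F(\lambda)=F(\lambda_0)+M_0^\top\Delta M .
\end{equation}

Next, $D^2\Lambda[p,p]=\Rc_MD^2F[\Rc_Mp,\Rc_Mp]$. Choose $p$ with $\Rc_Mp=ww^\top$. Concavity of $\Lambda$ and \eqref{eq:dM} give
\[
(w^\top Gw)\,\Rc_M(M^\top ww^\top M)\succeq0 .
\]
So $w^\top Gw\ge0$ whenever $M^\top w\ne0$, and $G\succeq0$ by density.

For every $d$, these formulas show that $U$ is open, and that $\Lambda$ and the two local branches $\pm M$ are real analytic on $U$.

\smallskip
\textit{Step 3: the case $U\ne\emptyset$.}
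Fix $s_0\in U$ and let $U_0$ be its component in $U$. By analytic continuation, every $s\in U_0$ has an optimal $M$ satisfying $M=M_0$ if $d\ge3$, or satisfying
\begin{equation}\label{eq:glob}
(I+G_0\Delta)M=M_0,\quad\Lambda(s)-s=F(\lambda_0)+M_0^\top\Delta M
\end{equation}
if $d=2$. Here $\Delta=\Lambda(s)-\lambda_0$. By closedness, the same is true on the closure of $U_0$ in $W$. In both cases $\rank M\ge\rank M_0\ge2$. By Step~1, the boundary of $U_0$ in $W$ is therefore contained in $\Sigma$.

The set $W\setminus\Sigma$ is connected. To see this, note that the radial projection of $\Sigma$ from any point outside $\Sigma$ has measure zero in the sphere. Thus any two points of $W\setminus\Sigma$ are joined to almost every third point by segments that miss $\Sigma$. It follows that $U_0\supseteq W\setminus\Sigma$. If $d\ge3$, then $D\Lambda=\Rc_{M_0}$ almost everywhere, so $\Lambda$ is affine. This gives ($a$) and \eqref{eq:bellW}.

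Let $d=2$. Then \eqref{eq:glob} holds at every point of $W$ for some optimal $M$. If $G_0=0$, then $\Lambda$ is again affine. Otherwise write $G_0=BB^\top$ with $B$ of full column rank, and put $H(s)=I+B^\top\Delta B$. Since $\Lambda$ is a local diffeomorphism on $U_0$, the matrix $H(s)$ is invertible on a dense subset of $U_0$. At these points, differentiating \eqref{eq:glob} identifies the matrix in \eqref{eq:dM} as
\[
G=(I+G_0\Delta)^{-1}G_0=BH(s)^{-1}B^\top .
\]
Step~2 gives $G\succeq0$, so $H(s)\succ0$ there, and $H\succeq0$ on $W$ by continuity. By \eqref{eq:super}, $\Lambda(s-tI)\preceq\Lambda(s)-tI$ for small $t>0$. Hence $H(s)\succeq tB^\top B\succ0$ at every $s\in W$.

The rational map $F$ defined by \eqref{eq:ric} is thus regular on $\Lambda(W)$, and $s=\Lambda(s)-F(\Lambda(s))$. The derivative $I-DF=I-S_M$ is invertible. So $\Lambda$ is differentiable on all of $W$, and the optimal data are unique everywhere. Put $A=M_0$ and
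\[
\omega(y,u)=F(\lambda_0)(y)+|u|^2-\lambda_0(Ay+Bu).
\]
For $\lambda=\Lambda(s)$, the function $\omega(y,u)+\lambda(Ay+Bu)$ has Hessian $2H(s)\succ0$ in $u$. By \eqref{eq:ric}, its minimizer is $u=K_sy$ with $K_s=-B^\top\Delta M$, its minimum is $F(\lambda)(y)$, and $A+BK_s=M$. An input that is optimal for $s$ has $h(P)=F(\lambda)-S_M\lambda$, which is the form $\omega(y,K_sy)$. This proves ($c$). Each $P\in\Pc_W$ corresponds to one particular choice of $u$ in the minimization, and \eqref{eq:bellW} follows.

\smallskip
\textit{Step 4: the case $U=\emptyset$.}
Let $M$ and $M'$ be optimal at $s\succ s'$, respectively, and put $p=s-s'$. Using \eqref{eq:super} at both points gives $\Rc_Mp\preceq\Rc_{M'}p$, that is,
\[
\sum_{t\ge1}p(M^ty)\le\sum_{t\ge1}p(M'^ty)\qquad\text{for all }y.
\]
Therefore $\ker M'\subseteq\ker M$. Any two points of $W$ lie strictly above a common point of differentiability in $W$, where the optimal matrix has rank at most one. Consequently all optimal matrices have rank at most one, and the nonzero ones share a kernel $c^\perp$. If all of them vanish, choose any $c\ne0$.

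It follows that $D\Lambda-I$ has range in $\R\ell_c^d$ almost everywhere. Hence $\Lambda(s)-s\in q+\R\ell_c^d$ on $W$ for a fixed form $q$. If $P$ is optimal for $s$, then $h(P)=\Lambda(s)-s-S_{M_P}\Lambda(s)$ also lies in $q+\R\ell_c^d$. This is ($b$).

Finally, take any $s\in W$ and $P\in\Pc_W$. Then $s+T_P\Lambda(s)-\Lambda(s)=\theta\ell_c^d$ for some $\theta\in\R$, and
\[
0\preceq\lambda_P-\Lambda(s)=\theta\,\Rc_{M_P}\ell_c^d .
\]
Since $\Rc_{M_P}\ell_c^d\succeq\ell_c^d$, we have $\theta\ge0$. This proves \eqref{eq:bellW}. \hfill$\blacksquare$

\begin{remark}
The restriction to $\Pc_W$ in \eqref{eq:bellW} is needed. Let $n=d=2$, and take two inputs with $M_1=0$, $h(1)=I$ and
\[
M_2=\begin{bmatrix}0&4\\ 1/2&0\end{bmatrix},\qquad h(2)=0 .
\]
Since $M_2^2=2I$, the second input has infinite cost for all $x_0\ne0$. The first is therefore optimal for every $s$, and $\Lambda(s)=s+I$. However, $T_2\Lambda(s)\not\succeq T_1\Lambda(s)$ when $s_{22}<3$.
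\end{remark}

\begin{remark}
For $d\ge3$, Lemma~\ref{lem:kink} and Steps~1--3 use no property of $\X$ other than that it is proper and invariant. They therefore apply for every $d\ge3$, odd or even, when $\X$ is generated by evaluations at the points of a proper cone in $\R^n$ that all $M_P$ preserve. Positive systems are an example. The conclusion is that either ($a$) holds, or the optimal matrix has rank at most one for almost every $s\in W$.
\end{remark}

We close by applying Theorem~\ref{th:lin} to the direct analogue of LQR in higher degree.

\begin{proposition}
Let $d\ge4$ be even, $\gamma=1$, $M_K=A+BK$ and $h(K)(y)=|Ky|^d$, with all gains allowed. Suppose that $B\ne0$ and that $\rank(A+BK)\ge2$ for all $K$. Then the set of $s\succ0$ for which \eqref{eq:prob} has an optimal input has empty interior.
\end{proposition}

\begin{proof}
Otherwise Theorem~\ref{th:lin} applies on some order interval $W$, and only ($a$) is possible. So one gain $K$ is optimal throughout $W$, and $\Lambda(W)$ is open. The stabilizing gains form an open set, so the derivative of $\lambda_K$ in any gain direction $L$ vanishes. Differentiating $\lambda_K=s+T_K\lambda_K$ gives
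\[
\partial_Lh(K)(y)+\nabla\lambda(M_Ky)^\top BLy=0
\]
for all $\lambda\in\Lambda(W)$. The part that is linear in $\lambda$ must vanish identically. At $\lambda=\ell_w^d$ this reads $(w^\top M_Ky)^{d-1}w^\top BLy=0$. Hence $BL=0$ for all $L$, contradicting $B\neq0$.
\end{proof}

\section{Conclusions}
\noindent
For closed data, the least element condition is exactly what is needed for optimal constant inputs to exist across state costs and discount factors. For compact problems, the total ordering assumption of \cite{opa} captures all the resulting Bellman operators on simplicial cones, and on no others. For deterministic linear systems with cost of even degree, optimality on an open order interval of state costs is enough to produce the Bellman equation over the optimal inputs. Apart from a constant closed loop and closed loops of rank at most one, that equation is a Riccati equation.

The classification does not cover multiplicative noise, or quadratic cost with the state confined to a cone. The proof of Lemma~\ref{lem:kink} does not apply in these cases, and we leave them open.

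\end{document}
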